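# Sharp Guarantees for One-Bit Recovery, Simultaneously for All Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taheri, Pedarsani and Thrampoulidis showed that three scalar equations give the limiting correlation of a convex estimator from Gaussian one-bit measurements, provided that the loss is fixed in advance. We prove that this prediction holds simultaneously for all convex losses and all ridge parameters for which the equations are solvable. In dimension $n$, the largest error over this entire class is $O(n^{-1/4})$ in every moment. No smoothness, curvature or growth condition is imposed, and the loss may depend on the data and on the signal. We also prove that the exponent $1/4$ is optimal. Finally, the known upper bounds on the achievable correlation remain valid for losses chosen by an oracle, provided the fit is not perfect.

## I. Introduction

### A. Motivation

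Sharp asymptotic formulas are used mainly to compare estimators and to choose among them. Yet the theorems behind these formulas fix the loss before the data are drawn, and their error terms depend on that loss. They do not cover a loss that is learned from the measurements, or one that degenerates as the dimension grows.

It is not obvious that the formulas survive such choices. A convex loss has infinitely many degrees of freedom, and its kinks can be placed at the observed data points. We show that the formulas do survive, and we determine their worst-case rate of convergence.

### B. Contributions

We observe $m$ binary measurements $y_i$ of a signal $\mathbf x_0\in\mathbb R^n$ and compute

$$
\hat{\mathbf x}\in\arg\min_{\mathbf x}\ \frac1m\sum_{i=1}^m\ell(y_i\mathbf a_i^T\mathbf x)+r\|\mathbf x\|_2^2 . \tag{1}
$$

The main theorem of [1] takes $r=0$ and one convex loss $\ell$. It assumes that the minimizers are bounded and that a system of three equations has a unique solution $(\mu,\alpha,\lambda)$. It concludes that the correlation tends to $|\mu|/\sqrt{\mu^2+\alpha^2}$. We strengthen this as follows.

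- **Uniformity.** One random variable of order $n^{-1/4}$ bounds the error of this prediction for every convex $\ell$, every $r\ge0$, every solution of the system and every nonzero minimizer (Theorem 1). The same bound holds for the distribution of the margins. Neither uniqueness nor boundedness is assumed.
- **Optimality.** No loss-independent bound of smaller order is possible, even for deterministic, strongly convex losses with Lipschitz derivatives (Theorem 2).
- **Oracle losses.** The performance bounds of [1], [2] hold for losses chosen with knowledge of the data and of $\mathbf x_0$, as long as the fit is not perfect. Here the system need not be solvable (Theorem 3).

The proof does not cover the class of losses by a net. We apply Gordon's inequality twice, to statements that involve no loss. The rest of the proof of Theorem 1 is deterministic, and its key ingredient is the monotonicity of $\partial\ell$.

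### C. Prior work

*(a) Sharp predictions for a fixed loss.* The closest works are [1] and its extension [2], which proves uniqueness of the solution for a class of smooth losses and constructs optimal losses. Logistic regression was treated in [3], [4]. Koriyama and Bellec [5] determined when the system is solvable for strictly convex, differentiable, non-coercive losses.

Other developments include finite-sample bounds [6], exponential deviation bounds for smooth losses [7], non-convex losses [8], [9], and non-Gaussian designs [10], [11]. Louart [12] obtains fluctuations of order $n^{-1/2}$ under uniform smoothness and curvature assumptions. In these works the loss is not fitted to the data, and the guarantees depend on its regularity.

*(b) Uniformity over tuning parameters.* Miolane and Montanari [13] made the prediction for the Lasso uniform over a compact interval of regularization parameters. To our knowledge, no earlier result is uniform over all convex losses or identifies the optimal loss-independent rate.

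*(c) Techniques.* We use Gordon's inequality [14] in the min-max form of [15]. Montanari and Zhou [16] showed that all projections of a Gaussian point cloud lie asymptotically in a Wasserstein ball. Property (E1) below is a quantitative version of their bound, and (E2) is a version of Gordon's escape theorem. Optimal transport was used to study general symmetric penalties in [17], [18]. The existence argument in Appendix F follows the Hilbert-space method of [19], [5], and the last step there is Le Cam's two-point argument. Our main new step is the deterministic stability argument in Appendices C and D.

### D. Organization and notation

Section II describes the model, Section III states the results, and Section IV gives examples. Theorems 1 and 2 are proved in the Appendix.

We write $\|\cdot\|_2$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,1)$. For $\mathbf v\in\mathbb R^m$, let $\mathbf v^\uparrow\in L^2(0,1)$ be the quantile function of the empirical distribution of its entries. The rearrangement inequality gives

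$$
\langle\mathbf v^\uparrow,\mathbf q^\uparrow\rangle\ge \mathbf v^T\mathbf q/m,\qquad
\|\mathbf v^\uparrow-\mathbf q^\uparrow\|\le\|\mathbf v-\mathbf q\|_2/\sqrt m , \tag{2}
$$

with equality if one permutation sorts both vectors. The Wasserstein distance $\mathcal W_2$ between two laws on $\mathbb R$ is the $L^2(0,1)$ distance between their quantile functions.

## II. Problem statement

Let $\|\mathbf x_0\|_2=1$ and let $f:\mathbb R\to[0,1]$ be measurable. Independently for $i\le m$, the label $y_i$ equals $1$ with probability $f(\mathbf a_i^T\mathbf x_0)$ and $-1$ otherwise. In the *sign-flip model* of [1], $y_i$ is $\operatorname{sign}(\mathbf a_i^T\mathbf x_0)$ flipped with probability $\varepsilon\in[0,1/2]$. Performance is measured by

$$
\operatorname{corr}(\hat{\mathbf x};\mathbf x_0)=|\hat{\mathbf x}^T\mathbf x_0|/\|\hat{\mathbf x}\|_2 .
$$

**Assumption 1 (Gaussian measurement vectors).** The $\mathbf a_i$ are independent $\mathcal N(0,I_n)$ vectors.

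Let $(S,Y)$ have the law of $(\mathbf a_1^T\mathbf x_0,y_1)$, put $Z=SY$, and let $G\sim\mathcal N(0,1)$ be independent of $(S,Y)$. The density of $Z$ is

$$
p(z)=(2\pi)^{-1/2}e^{-z^2/2}\big(f(z)+1-f(-z)\big).
$$

**Assumption 2 (Link).** The density $p$ is bounded away from zero on some interval.

This holds for the sign-flip model and for every continuous $f$. Both assumptions are in force throughout. A *loss* is any convex function $\ell:\mathbb R\to\mathbb R$.

## III. Main results

### A. Moreau envelopes

For $\lambda>0$, let

$$
\mathcal M_\ell(x;\lambda)=\min_v\Big\{\frac{(x-v)^2}{2\lambda}+\ell(v)\Big\},
$$

and let $\operatorname{prox}_\ell(x;\lambda)$ be the minimizer. Primes denote derivatives in $x$. We use the standard relations [20]

$$
x=\operatorname{prox}_\ell(x;\lambda)+\lambda\mathcal M_\ell'(x;\lambda),\qquad
\mathcal M_\ell'(x;\lambda)\in\partial\ell\big(\operatorname{prox}_\ell(x;\lambda)\big). \tag{3}
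$$

Both summands in the first relation are nondecreasing and 1-Lipschitz in $x$.

### B. A system of equations

For $\delta>0$, put $W=\mu Z+\alpha G$. The system of [1], including its ridge term, is

$$
\begin{aligned}
\mathbb E[Z\,\mathcal M_\ell'(W;\lambda)]&=-2r\mu,\\
\lambda^2\delta\,\mathbb E[\mathcal M_\ell'(W;\lambda)^2]&=\alpha^2,\\
\lambda\delta\,\mathbb E[G\,\mathcal M_\ell'(W;\lambda)]&=\alpha(1-2r\lambda\delta).
\end{aligned}\tag{4}
$$

A *solution* always has $\alpha>0$ and $\lambda>0$. To a solution we attach

$$
R=\sqrt{\mu^2+\alpha^2},\qquad
\chi=r\lambda+\frac1R\,\mathbb E\Big[|\operatorname{prox}_\ell(W;\lambda)|\,\big(1-\operatorname{prox}_\ell'(W;\lambda)\big)\Big].
$$

The number $\chi\ge0$ is needed only for statements about the existence and the norm of $\hat{\mathbf x}$.

### C. Uniform prediction

**Theorem 1 (All convex losses at once).** *Let $n\ge2$, and let $\delta$ and $m/n$ lie in a compact interval $J\subset(0,\infty)$. There is a random variable $\xi$, which does not depend on $\ell$ or $r$, such that*

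$$
(\mathbb E\,\xi^k)^{1/k}\le C_k\big(n^{-1/4}+|m/n-\delta|^{1/2}\big)\qquad\text{for all }k\ge1, \tag{5}
$$

*and the following statements hold.*

*(a) For every loss $\ell$, every $r\ge0$, every solution of (4) and every nonzero minimizer $\hat{\mathbf x}$ of (1),*

$$
\left|\frac{\hat{\mathbf x}^T\mathbf x_0}{\|\hat{\mathbf x}\|_2}-\frac{\mu}{\sqrt{\mu^2+\alpha^2}}\right|\le\xi . \tag{6}
$$

*Moreover, the empirical law of the margins $y_i\mathbf a_i^T\hat{\mathbf x}/\|\hat{\mathbf x}\|_2$ is within $\mathcal W_2$ distance $\xi$ of the law of $\operatorname{prox}_\ell(W;\lambda)/R$.*

*(b) Let $n\to\infty$ and $m/n\to\delta$. With probability one, $\xi\to0$ and the following holds for every $\chi_0>0$. For all large $n$, every pair $(\ell,r)$ that has a solution with $\chi\ge\chi_0$ has a nonempty bounded set of minimizers. Uniformly over these pairs, solutions and minimizers,*

$$
\frac{\|\hat{\mathbf x}\|_2}{R}\to1,\qquad \frac{\|\hat{\mathbf x}-\mu\mathbf x_0\|_2^2}{\alpha^2}\to1 . \tag{7}
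$$

*The constants $C_k$ depend only on $k$, $J$ and $f$. In the sign-flip model they do not depend on $\varepsilon$.*

Taking $\delta=m/n$ in (5) gives the rate $n^{-1/4}$.

**Remark 1 (The theorem of [1] is a special case).** If $\chi=0$, then $r=0$ and $\ell$ is affine on each side of the origin. In that case every positive multiple of a solution of (4) is again a solution. A unique solution therefore has $\chi>0$, and (6) and (7) give both conclusions of the main theorem of [1]. The same scale invariance explains why (7) needs a condition on $\chi$.

**Remark 2 (Solvability).** Theorem 1 does not decide when (4) is solvable; see [5] for that question. It applies whenever the system makes a prediction.

For the sign-flip model, define the separability threshold [3], [1] by

$$
1/\delta^\star_\varepsilon=\inf_{\rho\in\mathbb R}\mathbb E\big[\min\{\rho Z+G,0\}^2\big].
$$

Taking $\rho=0$ shows that $\delta^\star_\varepsilon\ge2$.

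**Theorem 2 (The rate is optimal).** *Consider the sign-flip model with $\varepsilon\in(0,1/2)$. Let $1<\delta<\delta^\star_\varepsilon$, $m=\lceil\delta n\rceil$ and $r=0$. There is $c>0$ such that, for all large $n$, there are a deterministic strongly convex loss $\ell_n$ with Lipschitz derivative and a solution $(\mu_n,\alpha_n,\lambda_n)$ of (4) for $\ell_n$, for which the unique minimizer of (1) satisfies*

$$
\mathbb P\left(\left|\operatorname{corr}(\hat{\mathbf x};\mathbf x_0)-\frac{|\mu_n|}{\sqrt{\mu_n^2+\alpha_n^2}}\right|\ge n^{-1/4}\right)\ge c .
$$

Thus, in this range of parameters, the supremum over all losses has the same order as the error of the worst single loss.

### D. Performance bounds

For $\theta\in[0,\pi]$, put $W_\theta=Z\cos\theta+G\sin\theta$, and let $w_\theta$ be its quantile function. Define

$$
\mathcal K(\theta)=\inf_{c\in\mathbb R}\mathbb E\Big[\big(\mathbb E[G-cZ\mid W_\theta]\big)^2\Big].
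$$

With $\sigma=|\tan\theta|$, the choice $c=0$ gives the Fisher-information expression $\sigma^2\mathcal I(\sigma G+Z)$ of [1]. The infimum is the function $\kappa(\sigma)$ of [2, Thm. 3.1].

**Theorem 3 (Losses chosen by an oracle).** *Let $r=0$ and $m/n\to\delta>1$. Let $\Theta_n$ be the set of angles between $\mathbf x_0$ and the nonzero minimizers of (1), over all losses for which the optimal value exceeds $\inf\ell$. With probability one, every limit point $\theta$ of angles chosen from the sets $\Theta_n$ satisfies $0<\theta<\pi$ and $\mathcal K(\theta)\ge1/\delta$.*

Perfect fits must be excluded. For example, $\mathbf x_0$ itself minimizes (1) when $\ell$ is constant.

*Proof.* Let $t=\delta^{-1/2}$, and let $\mathbf A$ have rows $y_i\mathbf a_i^T$. We use Lemma 1 of the Appendix, on the event $\eta\to0$.

Take minimizers whose angles tend to $\theta$. Optimality gives a vector $\mathbf q$ with $q_i\in\partial\ell((\mathbf A\hat{\mathbf x})_i)$ and $\mathbf A^T\mathbf q=0$. It is nonzero because the optimal value exceeds $\inf\ell$. Rescale it so that $\|\mathbf q^\uparrow\|=1$.

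By monotonicity of $\partial\ell$, one permutation sorts both $\mathbf q$ and $\mathbf A\hat{\mathbf x}$. Hence $\langle\mathbf q^\uparrow,(\mathbf A\hat{\mathbf x})^\uparrow\rangle=0$. By (E1) and (E2), any weak limit point $q$ of the functions $\mathbf q^\uparrow$ satisfies

$$
\|q\|\le1,\qquad\langle q,w_\theta\rangle\le t\sin\theta,\qquad \langle q,w_{\theta'}\rangle\ge t\sin\theta'\quad\text{for all }\theta'\in[0,\pi].
$$

Fix $c$. For $b\ge0$, let $\omega_b$ be the quantile function of $V_b=W_\theta+b(G-cZ)$. Each $V_b$ is a positive multiple of some $W_{\theta'}$, so $\langle q,\omega_b-\omega_0\rangle\ge tb$.

For $b>0$, the variable $V_b$ has a smooth positive density. Implicit differentiation of its distribution function gives

$$
\partial_b\omega_b(s)=\mathbb E[G-cZ\mid V_b=\omega_b(s)].
$$

Therefore

$$
tb\le\|\omega_b-\omega_0\|\le\int_0^b\big\|\mathbb E[G-cZ\mid V_{b'}]\big\|_{L^2}\,db' .
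$$

If $\sin\theta=0$, take $c=0$. The integrand then tends to zero as $b'\downarrow0$ by (12) below, which is a contradiction. If $\sin\theta>0$, the integrand is continuous at $b'=0$, by the Gaussian convolution formula and uniform integrability. Divide by $b$ and let $b\downarrow0$. ∎

## IV. Special cases

### A. Losses learned from the data

Let $(\hat\ell,\hat r)$ be produced by any rule, such as cross-validation or a nonparametric fit. Evaluate (4) as though this pair had been fixed in advance. Whenever the system has a solution, (6) holds for the estimator computed from the same measurements. No sample splitting or complexity restriction is needed.

### B. Least-absolute deviations and hinge loss

Let $r=0$, and let $\ell(u)$ be $|u-1|$ or $\max\{1-u,0\}$. Gaussian integration by parts in the last equation of (4) gives

$$
\mathbb E[1-\operatorname{prox}_\ell'(W;\lambda)]=1/\delta .
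$$

The integrand vanishes unless the proximal point equals $1$, so $\chi=1/(\delta R)>0$. Solvability of (4) alone therefore gives bounded minimizers for large $n$, together with (6) and (7).

### C. Logistic loss near separability

For the logistic loss with $r=0$ and $\varepsilon>0$, the system is solvable exactly when $\delta>\delta^\star_\varepsilon$ [5, Thm. 2.7]. The constants in (5) stay bounded near this threshold. So let $m/n$ decrease to $\delta^\star_\varepsilon$ at any speed. Whenever the estimator exists, the prediction computed at $\delta=m/n$ is accurate to order $n^{-1/4}$.

## V. Conclusion

The equations of [1] describe all convex losses simultaneously, with optimal worst-case error $n^{-1/4}$. Two questions remain. Theorem 2 is proved only below the separability threshold, and it would be useful to extend it above the threshold. It would also be useful to identify large classes of losses on which the uniform rate improves to $n^{-1/2}$.

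## References

[1] H. Taheri, R. Pedarsani, C. Thrampoulidis. Sharp guarantees for solving random equations with one-bit information. arXiv:1908.04433, 2019.

[2] H. Taheri, R. Pedarsani, C. Thrampoulidis. Sharp asymptotics and optimal performance for inference in binary models. arXiv:2002.07284, 2020.

[3] E. J. Candès, P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* 48, 2020.

[4] P. Sur, E. J. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *PNAS* 116, 2019.

[5] T. Koriyama, P. C. Bellec. Phase transitions for the existence of unregularized M-estimators in single index models. *ICML*, 2025.

[6] B. Loureiro et al. Learning curves of generic features maps for realistic datasets with a teacher-student model. *NeurIPS*, 2021.

[7] K. Asgari, A. Montanari, B. Saeed. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953.

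[8] M. Vilucchio et al. Asymptotics of non-convex generalized linear models in high-dimensions: A proof of the replica formula. arXiv:2502.20003.

[9] A. Montanari, B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

[10] C. Yaakoubi, C. Louart, M. Tiomoko, Z. Liao. Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.

[11] T. Zhang, C. Louart, M. Tiomoko, Z. Liao. An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization. arXiv:2611.27754.

[12] C. Louart. A central limit theorem for regularized M-estimators. arXiv:2608.15034.

[13] L. Miolane, A. Montanari. The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.* 49, 2021.

[14] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

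[15] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. *COLT*, 2015.

[16] A. Montanari, K. Zhou. Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. arXiv preprint, 2022.

[17] M. Celentano. Approximate separability of symmetrically penalized least squares in high dimensions: Characterization and consequences. *Inf. Inference* 10, 2021.

[18] M. Celentano, A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* 50, 2022.

[19] A. Montanari, F. Ruan, Y. Sohn, J. Yan. The generalization error of max-margin linear classifiers. arXiv:1911.01544.

[20] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[21] A. W. van der Vaart, J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## Appendix: Analysis

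By rotational invariance, take $\mathbf x_0=\mathbf e_1$. The matrix with rows $y_i\mathbf a_i^T$ is $\mathbf A=[\mathbf z,\mathbf B]$. The entries of $\mathbf z$ are independent copies of $Z$, and $\mathbf B$ is an independent $m\times(n-1)$ standard Gaussian matrix.

Put $t=\delta^{-1/2}$. Since $Z$ and $G$ are orthonormal in $L^2$,

$$
\|w_\theta\|=1,\qquad\|w_\theta-w_{\theta'}\|\le|\theta-\theta'| .
$$

In Appendices A–E, the constants $c,C>0$ depend only on $J$ and $f$. The link enters them only through Assumption 2 and the $L^1$ modulus of continuity of $p$. In the sign-flip model, both are controlled uniformly in $\varepsilon$.

### A. Technical tools

**Gordon's min-max theorem** [14], [15]. Let $\mathbf w$ and $\mathbf b$ be continuous maps from compact metric spaces $\mathcal S$ and $\mathcal T$ into $\mathbb R^{n-1}$ and $\mathbb R^m$, respectively. Let $F$ be continuous on $\mathcal S\times\mathcal T$. If $\mathbf g\in\mathbb R^m$ and $\mathbf h\in\mathbb R^{n-1}$ are independent standard Gaussian vectors, then

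$$
\mathbb P\Big(\min_{\mathcal S}\max_{\mathcal T}\{\mathbf b^T\mathbf B\mathbf w+F\}\le0\Big)
\le2\,\mathbb P\Big(\min_{\mathcal S}\max_{\mathcal T}\{\|\mathbf w\|_2\,\mathbf g^T\mathbf b+\|\mathbf b\|_2\,\mathbf h^T\mathbf w+F\}\le0\Big). \tag{8}
$$

No convexity is required. The same statement applies to $\mathbf B^T$.

**A maximal inequality** [21, Thm. 2.14.1]. Let $P_m$ be the empirical measure of $m$ independent samples from a law $P$ on $\mathbb R^2$. If $\mathcal H$ is a class of half-planes contained in a set $D$, and $k\ge2$, then

$$
\Big\|\sup_{H\in\mathcal H}|P_m(H)-P(H)|\Big\|_{L^k}\le C_k\,m^{-1/2}P(D)^{1/k}. \tag{9}
$$

### B. Applying Gordon's theorem without a loss

For $\tilde w,w\in L^2(0,1)$, define

$$
d(\tilde w,w)=\int_0^1(1+|\tilde w|+|w|)\,|\tilde w-w|\ \ge\ \|\tilde w-w\|^2 .
$$

Let $\mathcal N_\zeta(\theta)$ be the set of functions $\tilde w=\mathbf v^\uparrow$, with $\mathbf v\in\mathbb R^m$, such that $d(\tilde w,w_\theta)\le\zeta$.

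**Lemma 1.** *There is a random variable $\eta>0$ with*

$$
\|\eta\|_{L^k}\le C_k\big(n^{-1/2}+|m/n-\delta|\big)\qquad\text{for all }k\ge1,
$$

*such that $\eta\to0$ almost surely when $n\to\infty$ and $m/n\to\delta$, and such that the following hold.*

**(E1)** *For every unit vector $\mathbf x$, at angle $\theta$ from $\mathbf x_0$, some $\tilde w\in\mathcal N_\eta(\theta)$ satisfies*
$$\|(\mathbf A\mathbf x)^\uparrow-\tilde w\|\le(t+\eta)\sin\theta .$$

**(E2)** *For every $\mathbf q$ with $\|\mathbf q\|_2=\sqrt m$ and every $\theta\in[0,\pi]$, some $\tilde w\in\mathcal N_\eta(\theta)$ satisfies*
$$\langle\mathbf q^\uparrow,\tilde w\rangle+\|\mathbf A^T\mathbf q\|_2/m\ge(t-\eta)\sin\theta .$$

*Proof.* Take $\mathbf g,\mathbf h$ independent of $\mathbf z$. Put $\mathbf p_\theta=\mathbf z\cos\theta+\mathbf g\sin\theta$ and

$$
\Delta=\sup_\theta d(\mathbf p_\theta^\uparrow,w_\theta)+\big|\|\mathbf h\|_2/\sqrt m-t\big| .
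$$

Let $\hat F_\theta$ be the empirical distribution function of $\mathbf p_\theta$, and let $F_\theta$ be the distribution function of $W_\theta$. The elementary inequality $(1+|a|+|b|)|a-b|\le4\,|\int_a^b(1+|x|)\,dx|$ and Fubini's theorem give

$$
d(\mathbf p_\theta^\uparrow,w_\theta)\le4\int_{\mathbb R}(1+|x|)\,|\hat F_\theta(x)-F_\theta(x)|\,dx .
$$

Apply (9) to the half-planes $\{W_\theta>x\}$ when $x\ge0$, and to $\{W_\theta\le x\}$ when $x<0$. They lie in $\{Z^2+G^2\ge x^2\}$, which has probability $e^{-x^2/2}$. Minkowski's inequality and concentration of $\|\mathbf h\|_2$ then give

$$
\Delta\le\Delta'+C|m/n-\delta|,\qquad\text{where }\|\Delta'\|_{L^k}\le C_kn^{-1/2}. \tag{10}
$$

Fix $\zeta>0$. We claim that each of (E1) and (E2), with $\zeta$ in place of $\eta$, fails with probability at most $2\,\mathbb P(\Delta>\zeta)$.

*The claim for (E1).* Call $(\theta,\mathbf v)$ good if $\|\mathbf v^\uparrow-\tilde w\|\le(t+\zeta)\sin\theta$ for some $\tilde w\in\mathcal N_\zeta(\theta)$. The graph of $\mathcal N_\zeta$ is compact, so the good pairs form a closed set. The bad pairs are thus an increasing union of compact sets $K$.

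Condition on $\mathbf z$ and apply (8) to

$$
\min_{(\theta,\mathbf v)\in K,\ \|\mathbf e\|_2=1}\ \max_{\|\mathbf b\|_2=1}\ \mathbf b^T(\mathbf z\cos\theta+\mathbf B\mathbf e\sin\theta-\mathbf v).
$$

If (E1) fails, this quantity is zero for all large $K$. The comparison value in (8) is

$$
\min_K\big\{\|\mathbf p_\theta-\mathbf v\|_2-\|\mathbf h\|_2\sin\theta\big\}.
$$

It is positive when $\Delta\le\zeta$. Otherwise, by (2), the choice $\tilde w=\mathbf p_\theta^\uparrow$ would make some pair in $K$ good. Average over $\mathbf z$ and let $K$ increase.

*The claim for (E2).* Call a triple $(\theta,\mathbf q,\gamma)$, with $\|\mathbf q\|_2=\sqrt m$ and $\gamma\ge0$, good if $\langle\mathbf q^\uparrow,\tilde w\rangle+\gamma\ge(t-\zeta)\sin\theta$ for some $\tilde w\in\mathcal N_\zeta(\theta)$. Again exhaust the bad triples by compact sets $K$. By Cauchy–Schwarz,

$$
\|\mathbf A^T\mathbf q\|_2\ge\|\mathbf B^T\mathbf q\|_2\sin\theta-\mathbf z^T\mathbf q\cos\theta .
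$$

So if (E2) fails, then for all large $K$,

$$
\min_K\max_{\|\mathbf e\|_2=1}\big\{\mathbf e^T\mathbf B^T\mathbf q\sin\theta-\mathbf z^T\mathbf q\cos\theta-m\gamma\big\}\le0 .
$$

After replacing $\mathbf g$ by $-\mathbf g$, the comparison value in (8) is

$$
\min_K\big\{\sqrt m\,\|\mathbf h\|_2\sin\theta-\mathbf q^T\mathbf p_\theta-m\gamma\big\}.
$$

By (2), this too is positive when $\Delta\le\zeta$. The claim follows.

Both properties are monotone in $\zeta$. Let $\eta$ be $1/n$ plus the infimum of those $\zeta$ for which both hold. Then

$$
\mathbb P(\eta>\zeta+1/n)\le4\,\mathbb P(\Delta>\zeta).
$$

The moment bound follows from (10). Almost sure convergence follows from (10) with $k=4$ and the Borel–Cantelli lemma. ∎

### C. Analysis of the scalar system

Fix $\ell$, $r$ and a solution of (4), and put $\beta=\alpha t/\lambda$. Replace $\ell(\cdot)$ by $\ell(R\,\cdot)/(R\beta)$ and $r$ by $rR/\beta$. This divides all minimizers by $R$ and leaves $\chi$ unchanged. The solution becomes

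$$
(\mu,\alpha,\lambda)=(\cos\theta,\ \sin\theta,\ t\sin\theta)\qquad\text{for some }\theta\in(0,\pi).
$$

We use this normalization through Appendix E. Define

$$
\nu=2r,\qquad\varphi=\mathcal M_\ell'(\cdot\,;\lambda),\qquad\psi=\varphi\circ w_\theta,\qquad u=w_\theta-t\sin\theta\,\psi .
$$

By (3), the functions $u$ and $\psi$ are nondecreasing, and $\psi(s)\in\partial\ell(u(s))$ for all $s\in(0,1)$. System (4) gives

$$
\|\psi\|=1,\quad \mathbb E[Z\varphi(W_\theta)]=-\nu\cos\theta,\quad \mathbb E[G\varphi(W_\theta)]=t-\nu\sin\theta,\quad\langle u,\psi\rangle=-\nu . \tag{11}
$$

In particular, $\nu\le\|u\|\le1+t$.

**Lemma 2.** *Every normalized solution satisfies $\sin\theta\ge c$, $\ 0\le\varphi'\le C$ and $|\psi|\le C(1+|w_\theta|)$. Moreover, for every $\theta'\in[0,\pi]$,*

$$
\langle w_{\theta'},\psi\rangle+\nu-t\sin\theta'\ge c\,(\theta'-\theta)^2 .
$$

*Proof.* Since $\mathbb EG=0$ and translation is continuous in $L^1$,

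$$
\mathbb E\big|\mathbb E[G\mid Z+bG]\big|\le\mathbb E\big[|G|\,\|p(\cdot-bG)-p\|_{L^1}\big]\to0\qquad(b\to0).
$$

The fourth moment of this conditional expectation is at most $3$. By interpolation,

$$
\big\|\mathbb E[G\mid Z+bG]\big\|_{L^2}\to0\qquad(b\to0). \tag{12}
$$

On the other hand, (11) and Cauchy–Schwarz give

$$
t-(1+t)\sin\theta\le\big\|\mathbb E[G\mid W_\theta]\big\|_{L^2}.
$$

Hence $\sin\theta\ge c$, and so $\varphi'\le1/\lambda\le C$. Since $\|\psi\|=\|w_\theta\|=1$, we also get $|\varphi(0)|\le C$. This proves the first three bounds.

By (11), $\mathbb E[W_{\theta'}\varphi(W_\theta)]=t\sin\theta'-\nu\cos(\theta'-\theta)$. The quantity to be bounded below is therefore

$$
\nu\big(1-\cos(\theta'-\theta)\big)+D,\qquad\text{where } D=\langle w_{\theta'},\psi\rangle-\mathbb E[W_{\theta'}\varphi(W_\theta)] .
$$

For $y\in\mathbb R$, choose $y'$ with $\mathbb P(W_{\theta'}>y')=\mathbb P(W_\theta>y)$. This is possible because $W_{\theta'}$ has a density. Writing $\varphi$ as an integral of step functions gives $D=\int D(y)\varphi'(y)\,dy$, where

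$$
D(y)=\mathbb E\Big[(W_{\theta'}-y')\big(\mathbf 1\{W_{\theta'}>y'\}-\mathbf 1\{W_\theta>y\}\big)\Big].
$$

The expression inside this expectation is nonnegative. Thus $D\ge0$, which settles the case $\nu\ge t/2$.

Suppose $\nu<t/2$. Gaussian integration by parts in (11) gives $\mathbb E\varphi'(W_\theta)\ge t/2$. Both $\varphi'$ and the density of $W_\theta$ are at most $C$, and $\mathbb P(|W_\theta|>M)\le M^{-2}$. So there is a constant $M$ with $\int_{-M}^M\varphi'\ge c$. It remains to show that

$$
D(y)\ge c\big(1-\cos(\theta'-\theta)\big)\qquad\text{for }|y|\le M .
$$

By Assumption 2 and $\sin\theta\ge c$, the density of $(Z,G)$ is at least $c$ on some disc of fixed radius $\varrho$ centered on the line $\{W_\theta=y\}$. In coordinates centered at this disc, write $W_\theta-y=L$ and $W_{\theta'}-y'=L'+k$. Here $k\in\mathbb R$, and $L,L'$ are unit linear forms at angle $|\theta'-\theta|$. Then

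$$
D(y)\ge c\int_{\text{disc}}\Big[\max\{L'+k,0\}-(L'+k)\mathbf 1\{L>0\}\Big].
$$

The integral is convex in $k$. It is also even in $k$, by reflection through the center. It is therefore smallest at $k=0$, where polar coordinates give the value $\tfrac23\varrho^3(1-\cos(\theta'-\theta))$. ∎

**Lemma 3.** *Suppose $\eta\le1$, and consider any normalized solution. Let $\mathbf x$ be any unit vector, at angle $\theta'$ from $\mathbf x_0$, and let $\|\mathbf q\|_2=\sqrt m$. Put $v=(\mathbf A\mathbf x)^\uparrow$, $q=\mathbf q^\uparrow$ and $\gamma=\|\mathbf A^T\mathbf q\|_2/m$. Then*

$$
X_1:=\langle v,\psi\rangle+\nu\ge c\,d_1^2-C\eta,\qquad\text{where } d_1^2=\|v-u\|^2+(\theta'-\theta)^2, \tag{13}
$$

$$
X_2:=\langle q,u\rangle+\gamma\ge c\,d_2^2-C\eta,\qquad\text{where } d_2=\|q-\psi\| . \tag{14}
$$

*Proof.* Take $\tilde w\in\mathcal N_\eta(\theta')$ from (E1). Put $e=\tilde w-v$ and $t'=t\sin\theta'$. Then

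$$
X_1=\langle\tilde w-w_{\theta'},\psi\rangle+\big(\langle w_{\theta'},\psi\rangle+\nu-t'\big)+\big(t'-\langle e,\psi\rangle\big).
$$

Since $|\psi|\le C(1+|w_{\theta'}|+|w_\theta-w_{\theta'}|)$, the first term is at least $-C\eta-C\sqrt\eta\,|\theta'-\theta|$. The second is at least $c(\theta'-\theta)^2$, by Lemma 2.

For the third term, the bound $\|e\|\le(t+\eta)\sin\theta'$ gives

$$
\|e-t'\psi\|^2\le2t'\big(t'-\langle e,\psi\rangle\big)+(2t\eta+\eta^2)\sin^2\theta' .
$$

So the third term is at least $c\|e-t'\psi\|^2-C\eta$. This also holds when $t'=0$, because then $e=0$.

Finally,

$$
v-u=(\tilde w-w_{\theta'})+(w_{\theta'}-w_\theta)-(e-t'\psi)+(t\sin\theta-t')\psi ,
$$

so $\|v-u\|\le\sqrt\eta+C|\theta'-\theta|+\|e-t'\psi\|$. Young's inequality now gives (13).

For (14), take $\tilde w\in\mathcal N_\eta(\theta)$ from (E2). Since $1-\langle q,\psi\rangle=d_2^2/2$,

$$
\begin{aligned}
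X_2&=\langle q,\tilde w\rangle+\gamma-t\sin\theta\,\langle q,\psi\rangle-\langle\psi,\tilde w-w_\theta\rangle-\langle q-\psi,\tilde w-w_\theta\rangle\\
&\ge\tfrac12t\sin\theta\;d_2^2-C\eta-\sqrt\eta\,d_2 .
\end{aligned}
$$

Use $\sin\theta\ge c$ and Young's inequality again. ∎

### D. First-order optimality conditions: proof of Theorem 1(a)

Let $\hat{\mathbf x}=a\mathbf x$ be a minimizer of the normalized problem, with $a\ge0$ and $\|\mathbf x\|_2=1$. Since $\ell$ is finite and convex, there are $b\ge0$ and $\mathbf q$ with $\|\mathbf q\|_2=\sqrt m$ such that

$$
bq_i\in\partial\ell\big(a(\mathbf A\mathbf x)_i\big),\qquad b\,\mathbf A^T\mathbf q/m=-\nu a\,\mathbf x .
$$

Use the notation of Lemma 3. One permutation sorts both $a\mathbf A\mathbf x$ and $b\mathbf q$. Hence

$$
bq(s)\in\partial\ell(av(s)),\qquad\langle av,bq\rangle=-\nu a^2,\qquad b\gamma=\nu a .
$$

Monotonicity of $\partial\ell$ gives

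$$
\big(av(s)-u(s')\big)\big(bq(s)-\psi(s')\big)\ge0\qquad\text{for all }s,s'\in(0,1). \tag{15}
$$

Integrating over $s=s'$ and using (11), we obtain

$$
aX_1+bX_2\le-\nu(a-1)^2\le0 . \tag{16}
$$

Assume $\eta\le1$. We claim that

$$
d_1\le C\sqrt\eta\ \text{ if }a>0,\qquad d_2\le C\sqrt\eta\ \text{ if }b>0 . \tag{17}
$$

If exactly one of $a,b$ is positive, this follows directly from (16) and Lemma 3.

If both are positive, (16) shows that $\min\{X_1,X_2\}\le0$. Lemma 3 then gives $\min\{d_1,d_2\}\le C\sqrt\eta$. We have no bound on the ratio $a/b$, so we use a second relation that does not involve it. Since $\langle v,q\rangle=-\gamma$ and $\langle u,\psi\rangle=-\nu$,

$$
X_1+X_2=-\langle v-u,\,q-\psi\rangle\le d_1d_2 .
$$

With $\bar d=\max\{d_1,d_2\}$, Lemma 3 now gives $c\,\bar d^{\,2}\le C\sqrt\eta\,\bar d+C\eta$. This proves (17).

For a nonzero minimizer, $d_1$ bounds both errors in Theorem 1(a). If $\eta>1$, then (E1) gives $d_1\le C\eta$ directly. We may therefore take $\xi=C(\sqrt\eta+\eta)$. Lemma 1 gives (5) and the almost sure convergence of $\xi$. ∎

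### E. The norm: proof of Theorem 1(b)

Work on the event $\eta\to0$. Consider any sequence of normalized solutions with $\chi_n\ge\chi_0$, along dimensions tending to infinity. It suffices to show that, along a further subsequence, the sets of minimizers are nonempty and bounded, and any chosen minimizers have norms $a_n\to1$. The second limit in (7) then follows from (6) and $\sin\theta\ge c$.

By Lemma 2 and the Arzelà–Ascoli theorem, we may assume that $\theta_n\to\theta\in(0,\pi)$, that $\nu_n\to\nu$, and that $\varphi_n\to\varphi$ locally uniformly. Then $u_n$ and $\psi_n$ converge, pointwise and in $L^2$, to continuous functions $u$ and $\psi$ with $\langle u,\psi\rangle=-\nu$. The bounded derivatives $\varphi_n'$ converge weak-$*$, so the limit also satisfies $\chi\ge\chi_0$.

*Case 1: $\nu>0$.* The objective is strongly convex for large $n$, so it has a unique minimizer. If $b_n>0$, then (14) and (17) give $\gamma_n\ge\nu_n-o(1)$. Since $b_n\gamma_n=\nu_na_n$, we have $b_n\le2a_n$ for large $n$. By (16) and Lemma 3,

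$$
\nu_n(a_n-1)^2\le C\eta\,a_n ,
$$

and so $a_n\to1$.

*Case 2: $\nu=0$.* Since $\chi>0$, there is $s_*\in(0,1)$ with $u(s_*)\ne0$ and $\psi'(s_*)>0$. Thus $u\psi$ is not identically zero. Its integral vanishes, so it takes both signs.

Suppose that the set of minimizers is empty or unbounded along a subsequence. Then $r_n=0$, and the objective is nonincreasing along some unit direction $\mathbf x_n$ [20, Sec. 27]. Put $v_n=(\mathbf A\mathbf x_n)^\uparrow$. Bounding $\ell_n$ below by its supporting lines shows that

$$
\langle v_n,\omega\rangle\le0\quad\text{for every }\omega\in L^2(0,1)\text{ with values in the interval }\partial\ell_n(\mathbb R).
$$

The choice $\omega=\psi_n$, together with (13), gives $v_n\to u$.

Now choose $s'$ near $s_*$ and a small interval $I$ around $s_*$ such that $u(s)(\psi(s')-\psi(s))>0$ on $I$. Let $\omega$ equal $\psi_n(s')$ on $I$ and $\psi_n$ elsewhere. Then $\langle v_n,\omega\rangle$ has a positive limit, which is a contradiction. So the sets of minimizers are eventually nonempty and bounded.

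Next suppose that $a_n\to a\ne1$ and $b_n\to b$, with $a,b\in[0,\infty]$. Redefine $v_n=u_n$ when $a_n=0$, and $q_n=\psi_n$ when $b_n=0$. This does not affect (15). By (17), $v_n\to u$ and $q_n\to\psi$ in $L^2$. The convergence is also pointwise, because the functions are monotone and the limits are continuous.

If $b\ne1$, take $s=s'$ in (15), with $u(s)\psi(s)\neq0$. For large $n$, the product in (15) has the sign of

$$
\operatorname{sign}(a-1)\operatorname{sign}(b-1)\,u(s)\psi(s),
$$

which is negative for a suitable $s$. Hence $b=1$.

Now take $s=s_*$ and $s'$ close to $s_*$. The first factor in (15) eventually has the sign of $\operatorname{sign}(a-1)\,u(s_*)$. The second tends to $\psi(s_*)-\psi(s')$, which can be given either sign. This contradicts (15), so $a_n\to1$. ∎

### F. Optimality of the rate: proof of Theorem 2

We construct a loss whose predicted correlation moves by order $\tau$ when the noise level moves by $O(\tau^2)$. Here $t<1$, and constants may depend on $\varepsilon$ and $\delta$.

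**Step 1: a critical interval.** For $\kappa\in(0,1]$ and $k\ge0$, let $I_k=[\kappa k,k]$, and let $\Pi_k$ be the projection onto $I_k$. Define

$$
Q(\rho,k)=\mathbb E\operatorname{dist}^2(\rho Z+G,\,I_k).
$$

This function is convex. By homogeneity and compactness,

$$
\|\operatorname{dist}(\rho Z,I_k)\|_{L^2}\ge c\,(|\rho|+k), \tag{18}
$$

locally uniformly in $\kappa$. Hence $Q$ is coercive, and $\min Q$ is continuous in $\kappa$.

At $\kappa=1$, the minimum equals $1$. As $\kappa\downarrow0$, its upper limit is at most $1/\delta^\star_\varepsilon$, as the choice $k=\kappa^{-1/2}$ shows. We can therefore fix $\kappa\in(0,1)$ with $\min Q=t^2$.

Let $(\rho_0,k_0)$ be a minimizer. Since $Q(\rho,0)\ge1$, we have $k_0>0$. For $k>0$, the function $Q$ is smooth, with Hessian

$$
2\,\mathbb E\big[\mathbf 1\{W\notin I_k\}\,\mathbf d\mathbf d^T\big],\qquad W=\rho Z+G,\quad\mathbf d=\big(Z,\,-\Pi_k(W)/k\big)^T .
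$$

This matrix is positive definite, because $Z$ has a conditional density given $W$. So the minimizer is unique.

The function $N(x)=\mathbb E\operatorname{dist}^2(x+G,I_{k_0})$ is strictly convex and symmetric about a positive point. Since $\mathbb EZ>0$, we get $\partial_\rho Q(0,k_0)=N'(0)\,\mathbb EZ<0$, and so $\rho_0>0$. Viewing $Q$ also as a function of the noise level, we obtain

$$
\partial_\varepsilon Q(\rho_0,k_0)=\mathbb E\big[N(-\rho_0|S|)-N(\rho_0|S|)\big]>0 . \tag{19}
$$

**Step 2: a family of solutions.** Let $j$ be a smooth function with bounded derivative, to be chosen below. Put

$$
P(w)=(1-\sigma)\,\Pi_k\big(w-\tau j(w)\big)+\sigma w .
$$

At noise level $\varepsilon'$, with $W=\rho Z+G$ and $P=P(W)$, consider the equations

$$
\mathbb E[Z(W-P)]=0,\qquad\mathbb E[P(W-P)]=0,\qquad\mathbb E[(W-P)^2]=t^2 . \tag{20}
$$

The left sides are smooth in $(\rho,k,\varepsilon',\tau,\sigma)$ near $(\rho_0,k_0,\varepsilon,0,0)$. Indeed, they are integrals against Gaussian convolutions over three intervals whose endpoints vary smoothly.

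At $\tau=\sigma=0$, the left sides equal $\frac12\partial_\rho Q$, $-\frac k2\partial_kQ$ and $Q$. So (20) holds at the base point. There, the Jacobian in $(\rho,k,\varepsilon')$ is block triangular, and it is invertible by Step 1 and (19). The implicit function theorem gives a smooth solution $(\rho,k,\varepsilon')(\tau,\sigma)$.

At the base point, the $\tau$-derivatives of the left sides of (20) are

$$
\mathbb E[Zj(W);\,W\in I_{k_0}],\qquad\mathbb E[Wj(W);\,W\in I_{k_0}],\qquad0 .
$$

Consequently,

$$
\partial_\tau\varepsilon'(0,0)=0,\qquad\partial_\tau\rho(0,0)=\mathbb E\big[(c_1Z+c_2W)\,j(W);\,W\in I_{k_0}\big]. \tag{21}
$$

The numbers $c_1,c_2$ do not depend on $j$, and $c_1=-2\,[(\nabla^2Q)^{-1}]_{11}\ne0$.

We claim that $\partial_\tau\rho(0,0)\neq0$ for some smooth compactly supported $j=j_0$. Otherwise $\mathbb E[Z\mid W=w]=c_3w$ on $I_{k_0}$ for some $c_3$, and hence on all of $\mathbb R$ by analyticity. Taking expectations gives $c_3\rho_0=1$. Multiplying by $W$ before taking expectations gives $\rho_0=c_3(1+\rho_0^2)$. These two relations are incompatible, which proves the claim.

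Take $j(w)=j_0(w)+Mw$, with $M$ so large that $j'\ge1$. Since (21) is affine in $M$, we can keep $\partial_\tau\rho(0,0)\ne0$.

For small $\tau,\sigma>0$, we then have $\sigma\le P'\le1-(1-\sigma)\tau$ almost everywhere. The relations

$$
\ell'(P(w))=w-P(w),\qquad\ell(k)=0
$$

define a strongly convex loss $\ell=\ell_{\tau,\sigma}$ with Lipschitz derivative and $\operatorname{prox}_\ell(\cdot\,;1)=P$. By (20), the triple $(\rho,1,1)$ solves (4) for this loss at noise level $\varepsilon'$.

The set $P^{-1}(I_k)$ is bounded uniformly in $\sigma$, so $|\ell|\le C$ on $I_k$. Outside $I_k$, the definition of $P$ shows that $\ell$ increases away from $I_k$, with slope at least $(\sigma^{-1}-1)\operatorname{dist}(\cdot,I_k)$. Thus $\ell'(0)\ne0$, and

$$
\ell(x)\ge\tfrac12(\sigma^{-1}-1)\operatorname{dist}^2(x,I_k)-C . \tag{22}
$$

**Step 3: the same loss at the true noise level.** At noise level $\varepsilon$, minimize $\mathbb E\ell(U)$ over the convex cone

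$$
\mathcal C=\{\mu Z+\alpha G-V:\ \mu\in\mathbb R,\ \alpha\ge0,\ \|V\|_{L^2}\le t\alpha\}.
$$

The cone is closed in $L^2$, because its elements satisfy $\|U\|_{L^2}\ge(1-t)\sqrt{\mu^2+\alpha^2}$. By strong convexity, a minimizer $U=\mu Z+\alpha G-V$ exists. With $\Psi=\ell'(U)$, the optimality conditions are

$$
\mathbb E[Z\Psi]=0,\qquad\mathbb E[G\Psi]\ge t\|\Psi\|_{L^2},\qquad\mathbb E[U\Psi]=0 .
$$

If $\Psi=0$, then $U$ is a nonzero constant. In that case $0=\mathbb E[GU]\ge(1-t)\alpha$, so $U=\mu Z$, which is impossible. Thus $\Psi\ne0$. Also $\alpha>0$, since otherwise $\Psi$ is a function of $Z$ and $\mathbb E[G\Psi]=0$.

The optimality conditions now give

$$
t\alpha\|\Psi\|_{L^2}\le\alpha\,\mathbb E[G\Psi]=\mathbb E[V\Psi]\le t\alpha\|\Psi\|_{L^2}.
$$

Equality forces $V=\lambda\Psi$ with $\lambda=t\alpha/\|\Psi\|_{L^2}$. So $(\mu,\alpha,\lambda)$ solves (4) at noise level $\varepsilon$.

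Fix $\tau$ and let $\sigma\downarrow0$. The variable $(k/k_0)\Pi_{k_0}(\rho_0Z+G)$ lies in $\mathcal C$ and takes values in $I_k$. Hence $\mathbb E\ell(U)\le C$, and (22) gives $\|\operatorname{dist}(U,I_k)\|_{L^2}\to0$. Since $\|U-\mu Z\|_{L^2}\le2\alpha$, inequality (18) keeps $\alpha$ bounded away from zero. It follows that

$$
\sqrt{Q(\mu/\alpha,\,k/\alpha)}\le t+o(1).
$$

By coercivity and uniqueness in Step 1, $\mu/\alpha\to\rho_0$.

Combining this with (21), for each small $\tau>0$ we can choose $\sigma>0$ so that

$$
\left|\frac{\rho}{\sqrt{1+\rho^2}}-\frac{\mu}{\sqrt{\mu^2+\alpha^2}}\right|\ge c_4\tau,\qquad|\varepsilon'-\varepsilon|\le C\tau^2 , \tag{23}
$$

where $c_4>0$ does not depend on $\tau$. Both fractions are positive.

**Step 4: change of measure.** Take $\tau=Kn^{-1/4}$. Let $\ell_n$ be the resulting loss, and let $(\mu_n,\alpha_n,\lambda_n)$ be the solution from Step 3. Apply Theorem 1 at noise level $\varepsilon'$. Since $\ell_n'(0)\ne0$, the minimizer is nonzero almost surely. So for large $n$, the event

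$$
E=\Big\{\big|\operatorname{corr}(\hat{\mathbf x};\mathbf x_0)-\rho/\sqrt{1+\rho^2}\,\big|\le C_0n^{-1/4}\Big\}
$$

has $\mathbb P_{\varepsilon'}(E)\ge1/2$, with $C_0$ independent of $K$.

Choose $K=(C_0+1)/c_4$. By (23), on $E$ the correlation differs from its prediction at noise level $\varepsilon$ by at least $n^{-1/4}$.

The likelihood ratio between the two models satisfies

$$
\mathbb E_\varepsilon\Big[\Big(\frac{d\mathbb P_{\varepsilon'}}{d\mathbb P_\varepsilon}\Big)^2\Big]=\Big(1+\frac{(\varepsilon'-\varepsilon)^2}{\varepsilon(1-\varepsilon)}\Big)^m\le e^{CK^4}.
$$

By Cauchy–Schwarz, $\mathbb P_\varepsilon(E)\ge\frac14e^{-CK^4}$. This is a positive constant independent of $n$. ∎
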